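\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{counterexample}[theorem]{Counterexample}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\ran}{ran}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Dc}{\mathcal{D}}

\title{The Max-Sliced Landscape Theorem from a Single Rotation:\\
A Short Proof for Quantum Pure State Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
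\maketitle

\begin{abstract}
The max-sliced total-variation loss is a nonsmooth objective for recovering a pure state from Pauli measurements of low weight. Kajisa characterized its stationary points of positive loss at which only one measurement setting attains the maximum, and gave an exact formula for escaping from them. We prove this theorem in full with one inequality and one identity. The identity gives the loss along the great circle that rotates the state toward an outcome whose predicted probability is too small. It yields both the first-order descent at nonstationary points and the second-order escape from stationary ones. Finally, a two-qubit example shows that spurious local minima can occur when several settings attain the maximum.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Sph$ be the unit sphere of $\C^{d}$. Pure state tomography asks for an unknown $u_{\star}\in\Sph$, up to a phase, given the outcome frequencies $q^{\tau}$ observed in finitely many measurement settings $\tau$, also called slices. Rank-one factored gradient descent looks for it by minimizing over $u\in\Sph$ a discrepancy between these frequencies and the probabilities $p^{\tau}(u)$ predicted by $u$. The usual guarantees for the least-squares discrepancy require a restricted isometry property, which low-weight Pauli measurements lack. For this reason \citet{kajisa2026} proposed the loss
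\[
L(u)=\max_{\tau}\,\lVert p^{\tau}(u)-q^{\tau}\rVert_{1}
\]
and proved the following result.

\begin{theorem}[Main theorem, informal]
Suppose that $L(u)>0$ and that only one slice attains the maximum. Then $u$ is stationary exactly when every underpredicted outcome of that slice has predicted probability zero. Such a point is a saddle, in the sense that $L$ decreases quadratically along explicit great circles. For exact data that identify $u_{\star}$ among pure states, $L$ vanishes precisely at the phase multiples of $u_{\star}$.
\end{theorem}

The proof in \citet[Appendix~A]{kajisa2026}, the only earlier one we know of, has four steps. It localizes to one slice with a Lipschitz estimate. It then computes every directional derivative and determines which changes of $p^{\tau}(u)$ can be realized at first order. From this description it builds a descent direction that exchanges mass between two outcomes. At the remaining points it verifies stationarity from the derivative formula, and finds the escape formula on a second curve by adding up the contributions of five classes of outcomes.

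Our proof uses the same curve for descent and for escape, and needs no description of the other directions. The $\ell^{1}$ distance between two probability vectors is twice the total surplus of one over the other. Rotating $u$ toward an underpredicted outcome shrinks all the other probabilities by a common factor, so for a short time the outcomes in surplus remain the same. The loss is therefore an affine function of that factor. The factor falls linearly in time if the chosen outcome has positive probability, and quadratically otherwise. A one-line lower bound supplies the remaining implication.

\begin{remark}[Related work: origin of the ingredients]
The expression of total variation through the surplus is classical and is associated with \citet{scheffe1947}; see \citet[Chapter~5]{devroye2001}. Splitting a state along a subspace and its complement, and rotating in the plane of the two components, is the familiar picture of amplitude amplification \citep{brassard2002}. The rotation toward an outcome of probability zero is Kajisa's escape curve. His Lemma~A.4 notes the common scaling in that case and uses the surplus identity at the base point. What we add is to start the rotation at an arbitrary angle and to use the identity along the whole curve.
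\end{remark}

\begin{remark}[Related work: the Hadamard parametrization]
The map $u\mapsto p^{\tau}(u)$ is a block version of entrywise squaring from the sphere to the simplex \citep{li2023}. Squaring sends local minima to local minima \citep[Proposition~2.5]{levin2022}, which explains why a convex function of a single slice should have no spurious ones. For objectives with a polyhedral term, \citet[Propositions~3.2 and~4.2]{ouyang2025} relates stationarity before and after squaring by means of subdifferentials and second subderivatives. These general results do not give the exact escape formula, and we do not use them.
\end{remark}

\section{Preliminaries}\label{sec:setup}

We keep the setting and notation of \citet{kajisa2026}.

\subsection{Pauli measurements on $2N$ qubits}

Let $d=2^{2N}$, and let $\sigma^{x}_{i},\sigma^{y}_{i},\sigma^{z}_{i}$ be the Pauli matrices acting on qubit $i$. The measurement map $\A$ lists the expectations of all Pauli strings that act nontrivially on at most $N$ qubits. We call $u_{\star}\in\Sph$ \emph{identifiable} if every $u\in\Sph$ with $\A(uu^{\dagger})=\A(u_{\star}u_{\star}^{\dagger})$ is a phase multiple of $u_{\star}$.

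\begin{definition}[Slices and cells]
A \emph{slice} $\tau=(S,b)$ consists of a set $S$ of $N$ qubits and a choice of axes $b\in\{x,y,z\}^{S}$. Its \emph{cells} are the outcomes $k\in\{0,1\}^{S}$. The projector of a cell and its probability in the state $w\in\Sph$ are
\[
\Pi^{\tau}_{k}=\prod_{i\in S}\tfrac12\bigl(I+(-1)^{k_{i}}\sigma^{b_{i}}_{i}\bigr),
\qquad
p^{\tau}_{k}(w)=\lVert\Pi^{\tau}_{k}w\rVert^{2}.
\]
\end{definition}

The projectors of a slice are mutually orthogonal and sum to $I$, so $p^{\tau}(w)$ is a probability vector. The following known result enters only the last sentence of Corollary~\ref{cor:main}.

\begin{proposition}[{\citealp[Theorem~1]{zsz2024}}]\label{prop:udp}
Let $N\ge2$. Haar-almost every pure state of $2N$ qubits is determined among pure states by its $N$-qubit reduced density matrices; equivalently, it is identifiable.
\end{proposition}

\subsection{Max-sliced loss function}

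\begin{definition}[Max-sliced loss]
Given an arbitrary probability vector $q^{\tau}$ on the cells of each slice, set
\[
\ell_{\tau}(w)=\sum_{k}\bigl\lvert p^{\tau}_{k}(w)-q^{\tau}_{k}\bigr\rvert,
\qquad
L(w)=\max_{\tau}\ell_{\tau}(w)\qquad(w\in\Sph).
\]
\end{definition}

The differences $p^{\tau}_{k}(w)-q^{\tau}_{k}$ sum to zero, so their positive and negative parts have equal totals. With $x_{+}=\max(x,0)$, this says
\begin{equation}\label{eq:half}
\ell_{\tau}(w)
=2\sum_{k}\bigl(p^{\tau}_{k}(w)-q^{\tau}_{k}\bigr)_{+}
=2\sum_{k}\bigl(q^{\tau}_{k}-p^{\tau}_{k}(w)\bigr)_{+}.
\end{equation}

\section{Main result and its proof}\label{sec:main}

\begin{definition}[Stationary point]
For $u\in\Sph$ and a unit tangent vector $v$, that is, $v\in\Sph$ with $\mathrm{Re}\langle u,v\rangle=0$, put
\[
\gamma_{v}(t)=\cos t\,u+\sin t\,v,
\qquad
L'(u;v)=\lim_{t\downarrow0}\frac{L(\gamma_{v}(t))-L(u)}{t}.
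\]
The point $u$ is \emph{stationary} if $L'(u;v)\ge0$ for all such $v$.
\end{definition}

The limit always exists. Indeed, since $\lvert x\rvert=\max(x,-x)$, the function $L\circ\gamma_{v}$ is built from smooth functions of $t$ by finitely many sums and maxima, and both operations preserve right differentiability.

\begin{definition}[Support condition]
Suppose that $L(u)>0$ and that only the slice $\tau_{\star}$ attains the maximum at $u$. Omit the superscript $\tau_{\star}$ from $\Pi_{k}$, $p_{k}$ and $q_{k}$. The \emph{surplus} cells, the \emph{deficient} cells and the mass on the surplus cells are
\[
\Pc=\{k:p_{k}(u)>q_{k}\},\qquad
\Dc=\{k:p_{k}(u)<q_{k}\},\qquad
P_{\Pc}(u)=\sum_{k\in\Pc}p_{k}(u).
\]
The \emph{support condition} holds at $u$ if $\Pi_{k}u=0$ for all $k\in\Dc$.
\end{definition}

By \eqref{eq:half} both $\Pc$ and $\Dc$ are nonempty, and hence $P_{\Pc}(u)>0$. The next two statements are Theorem~3.5 and Corollary~3.6 of \citet{kajisa2026}; the second also includes the recovery assertion of his informal Theorem~1.2.

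\begin{theorem}[Landscape theorem]\label{thm:main}
Suppose that $L(u)>0$ and that only one slice attains the maximum at $u$. Then stationarity of $u$ is equivalent to the support condition. Under that condition, every $k_{0}\in\Dc$ and every unit vector $v\in\ran\Pi_{k_{0}}$ satisfy
\begin{equation}\label{eq:escape}
L(\gamma_{v}(t))=L(u)-2P_{\Pc}(u)\sin^{2}t
\qquad\text{for all small enough }t>0,
\end{equation}
with $P_{\Pc}(u)>0$. In particular, $u$ is not a local minimum.
\end{theorem}

\begin{corollary}\label{cor:main}
At a local minimum of $L$ with positive value, at least two slices attain the maximum. If $q^{\tau}=p^{\tau}(u_{\star})$ for all $\tau$ and $u_{\star}$ is identifiable, then the zeros of $L$, and hence its global minimizers, are exactly the phase multiples of $u_{\star}$. For $N\ge2$ this applies to almost every $u_{\star}$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}

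\emph{Step 1: a lower bound.} Assume the support condition and let $v$ be any unit tangent vector. For $k\in\Dc$ we have $p_{k}(\gamma_{v}(t))=p_{k}(v)\sin^{2}t$. The last expression in \eqref{eq:half} thus gives $L(u)=2\sum_{k\in\Dc}q_{k}$ and
\begin{equation}\label{eq:lower}
L(\gamma_{v}(t))\ \ge\ 2\sum_{k\in\Dc}\bigl(q_{k}-p_{k}(v)\sin^{2}t\bigr)\ \ge\ L(u)-2\sin^{2}t .
\end{equation}
Hence $L'(u;v)\ge0$, and $u$ is stationary.

\medskip
\emph{Step 2: rotation toward a deficient cell.} Now drop the assumption of Step~1 and fix any $k_{0}\in\Dc$. Since $p_{k_{0}}(u)<q_{k_{0}}\le1$, we can write
\[
u=\cos\theta\,a+\sin\theta\,z,\qquad 0\le\theta<\pi/2,
\]
with unit vectors $a\in\ker\Pi_{k_{0}}$ and $z\in\ran\Pi_{k_{0}}$. Here $\theta=0$ exactly when $\Pi_{k_{0}}u=0$, and in that case $z$ may be any unit vector of $\ran\Pi_{k_{0}}$. The unit tangent vector $v=-\sin\theta\,a+\cos\theta\,z$ gives $\gamma_{v}(t)=\cos(\theta+t)\,a+\sin(\theta+t)\,z$. For $k\ne k_{0}$ we have $\Pi_{k}z=0$, and so
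\[
p_{k}(\gamma_{v}(t))=c(t)\,p_{k}(u),\qquad c(t)=\frac{\cos^{2}(\theta+t)}{\cos^{2}\theta}.
\]
Let $t>0$ be small. By continuity $\tau_{\star}$ still attains the maximum at $\gamma_{v}(t)$, the cells of $\Pc$ are still in surplus, and $k_{0}$ is still deficient. No other cell acquires a surplus, because $c(t)\le1$. The set of surplus cells is therefore still $\Pc$, and the middle expression in \eqref{eq:half} gives
\begin{equation}\label{eq:rotation}
L(\gamma_{v}(t))=2\sum_{k\in\Pc}\bigl(c(t)\,p_{k}(u)-q_{k}\bigr)
=L(u)-2P_{\Pc}(u)\bigl(1-c(t)\bigr).
\end{equation}

If the support condition fails, choose $k_{0}$ with $\theta>0$. Then \eqref{eq:rotation} gives $L'(u;v)=-4P_{\Pc}(u)\tan\theta<0$, so $u$ is not stationary. If it holds, then for every $k_{0}\in\Dc$ we have $\theta=0$, the direction $v=z$ is an arbitrary unit vector of $\ran\Pi_{k_{0}}$, and $1-c(t)=\sin^{2}t$. Thus \eqref{eq:rotation} is \eqref{eq:escape}. \qed

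\subsection{Proof of Corollary~\ref{cor:main}}

This deduction is the same as in \citet{kajisa2026}. A local minimum is stationary, so Theorem~\ref{thm:main} gives the first assertion. For exact data, $L\ge0$ vanishes at every phase multiple of $u_{\star}$. Conversely, $L(u)=0$ means that $p^{\tau}(u)=p^{\tau}(u_{\star})$ for all $\tau$. Each Pauli string listed by $\A$ has the form
\[
\prod_{i\in T}\sigma^{b_{i}}_{i}=\sum_{k}(-1)^{\sum_{i\in T}k_{i}}\,\Pi^{\tau}_{k}
\]
for some slice $\tau=(S,b)$ and some $T\subseteq S$. Hence $\A(uu^{\dagger})=\A(u_{\star}u_{\star}^{\dagger})$, and identifiability makes $u$ a phase multiple of $u_{\star}$. The last assertion is Proposition~\ref{prop:udp}. \qed

\begin{remark}
The restriction $N\ge2$ in the last assertion is left implicit in \citet{kajisa2026}. It is necessary, since one-qubit measurements cannot detect the relative phase of the two Schmidt terms of an entangled two-qubit state. Theorem~\ref{thm:main} holds for every $N\ge1$.
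\end{remark}

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} applies unchanged to any finite family of projective measurements with nonzero projectors. Uniqueness of the maximizing slice is used only once, to keep $\tau_{\star}$ maximal in Step~2. In particular, \eqref{eq:lower} shows that a point where several slices tie is stationary as soon as one of them satisfies the support condition. The descent in Step~2, on the other hand, can fail at a tie, even for exact data.

\begin{counterexample}[A spurious local minimum at a tie]
For $N=1$ there is an identifiable $u_{\star}$ for which the loss with exact data has a local minimum of value $\sqrt3-1$.
\end{counterexample}

\begin{proof}
Let $r_{i}(w)=(w^{\dagger}\sigma^{x}_{i}w,\,w^{\dagger}\sigma^{y}_{i}w,\,w^{\dagger}\sigma^{z}_{i}w)\in\R^{3}$ be the Bloch vector of qubit $i\in\{1,2\}$. By the Schmidt decomposition, the pairs $(r_{1},r_{2})$ arising from pure states are exactly those with a common Euclidean length $R\le1$. The slice $(\{i\},b)$ has cell probabilities $(1\pm r_{i,b})/2$, so
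\[
L(w)=\max_{i=1,2}\,\lVert r_{i}(w)-r_{i}(u_{\star})\rVert_{\infty}.
\]
Put $m=(1,1,1)/\sqrt3$, $e=(0,0,1)$ and $\rho=2-\sqrt3$. Let $u_{\star}$ have Bloch vectors $(m,e)$. Both of its reduced states are pure, so any state sharing them is their product, and $u_{\star}$ is identifiable. Let $u$ have Bloch vectors $(-\rho m,\rho e)$. Then $L(u)=(1+\rho)/\sqrt3=1-\rho=\sqrt3-1$.

For $w$ near $u$, with Bloch vectors of length $R$, all three coordinates of $r_{1}(w)$ are negative, so one of them is at most $-R/\sqrt3$. The third coordinate of $r_{2}(w)$ is at most $R$. Therefore
\[
L(w)\ \ge\ \max\bigl\{(1+R)/\sqrt3,\ 1-R\bigr\}\ \ge\ L(u),
\]
where we use the first term if $R\ge\rho$ and the second if $R\le\rho$.
\end{proof}

This example concerns two qubits only. It does not address the tie set for generic truths with $N\ge2$, which includes the setting of Kajisa's experiments.

\end{document}
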